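# The Closure for Disjunctions with Four or More Terms Need Not Be a Polyhedron

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cook, Kannan and Schrijver proved that finitely many split cuts describe the split closure of a rational polyhedron. Andersen, Cornuéjols and Li reduced this fact to the intersection cuts of a single basis, and asked whether their reduction extends to disjunctions with more than two terms. We show that with four or more terms polyhedrality itself is lost. For every $k\ge4$ we give an explicit rational polytope, with $k$ integer and three continuous variables, whose closure under all $k$-term disjunctions is not a polyhedron and is not even semialgebraic. The same holds for the closure under branch-and-bound trees with $k$ leaves. For $k\ge5$, polyhedrality can fail for the intersection cuts of a single basis. For $k\ge10$, it can fail when all variables are integer. Finally, every full-dimensional closed convex cone that is semialgebraic over $\mathbb Q$ is, for large $k$, a linear preimage of a tangent cone of a $k$-term closure.

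## 1 Introduction

Balas [5] introduced the intersection cut, which is computed from a basis of the linear relaxation and a convex set with no integer point in its interior. Such a set is called *lattice-free*. Cook, Kannan and Schrijver [10] later considered all cuts obtainable from split disjunctions, and proved that for rational data they define a polyhedron.

Andersen, Cornuéjols and Li [1] connected the two ideas. They proved that the split closure is the intersection of the split closures of the cones given by the bases, and that each cone needs only finitely many intersection cuts. They ended by asking about disjunctions with more terms. Jörg [13] showed that the reduction to bases can fail for such disjunctions, and Conforti and Del Pia [9] found a substitute that uses larger sets of constraints. Jörg also defined the closure under all $k$-term disjunctions, and raised the question of whether it is a polyhedron for $k\ge3$.

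Several related closures are known to be polyhedra. Andersen, Louveaux and Weismantel [2] and Averkov [3] proved this for lattice-free polyhedra of bounded max-facet-width. Basu, Hildebrand and Köppe [7] proved it for the triangle closure of the two-row corner relaxation. Dash, Günlük and Morán proved it for cross cuts [11], which come from special four-term disjunctions, and for $t$-branch split cuts [12]. We show that a bound on the number of terms alone is not enough. This answers Jörg's question in the negative for every $k\ge4$.

Let $P\subseteq\mathbb R^p\times\mathbb R^n$ be a rational polyhedron, and let $P_I:=P\cap(\mathbb Z^p\times\mathbb R^n)$. A *$k$-term disjunction* $D$ is a list of at most $k$ rational polyhedra in $\mathbb R^p$ whose union contains $\mathbb Z^p$. We write $F_D$ for the product of this union with $\mathbb R^n$. The closure of $P$ under a family $\mathcal D$ of disjunctions is

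$$\mathrm{Cl}(P,\mathcal D):=\bigcap_{D\in\mathcal D}\overline{\mathrm{conv}}(P\cap F_D).$$

Two families are of particular interest.

- $\mathcal H_k$ consists of the $k$-term disjunctions whose terms are half-spaces. This is Jörg's family. It gives the cuts from rational lattice-free polyhedra with at most $k$ facets.
- $\mathcal T_k$ consists of the disjunctions formed by the leaves of a tree with $k$ leaves that branches on split disjunctions. Cuts from partial branch-and-bound trees are used, for example, in [6].

A family of $k$-term disjunctions is *$k$-admissible* if it contains $\mathcal H_k$ or $\mathcal T_k$. All our theorems hold for every $k$-admissible family. In particular they hold for $\mathcal H_k$, for $\mathcal T_k$, and for the family of all $k$-term disjunctions.

Our first result (Theorem 1) is a rational polytope whose closure is not semialgebraic, for each $k\ge4$. No finite set of cuts describes this closure, and neither does any linear or semidefinite extended formulation. For $k=4$ the polytope has seven variables and twelve constraints besides bounds.

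Our second result (Theorem 2) concerns the second step of the argument in [1]. For each $k\ge5$, the intersection cuts that one basis yields from lattice-free polyhedra with at most $k$ facets can define a non-polyhedral set. The strength of these closures was studied by Averkov, Basu and Paat [4]. Thus no reduction to subsets of the constraints can restore polyhedrality.

We also show that semialgebraic convex cones of any shape arise from these closures as $k$ grows (Theorem 3), and that continuous variables are not needed when $k\ge10$ (Theorem 4).

Two devices in the proofs come from earlier work. A continuous variable that measures height above a lattice-free set appears in the example of infinite split rank in [10]. Counting terms by means of integer points that cannot share a half-space is a form of the hiding set argument of Kaibel and Weltge [14].

Section 2 contains the common tools, and section 3 gives the main example. Section 4 states a rigidity lemma. It is applied to a single basis in section 5, and to tangent cones and pure integer sets in section 6. Section 7 concludes. The lemmas are proved in the appendix.

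## 2 Limit cuts and staircase disjunctions

Fix $k$ and a family $\mathcal D$ of $k$-term disjunctions. An affine function $h$ on $\mathrm{aff}(P)$ is a *cut* if $h\le0$ on $P\cap F_D$ for some $k$-term disjunction $D$, not necessarily in $\mathcal D$. A limit of cuts is a *limit cut*. Every limit cut is nonpositive on $P_I$.

For a finite nonempty set $Z\subseteq P_I$, let $N(Z)$ be the cone of affine functions on $\mathrm{aff}(P)$ that are nonpositive on $\mathrm{Cl}(P,\mathcal D)$ and vanish on $Z$. This is the normal cone of the closure at the barycenter of $Z$. If the closure is polyhedral or semialgebraic, then so is $N(Z)$. The first lemma is a form of the semi-infinite Farkas lemma.

**Lemma 1** *Suppose $\mathrm{aff}(P_I)=\mathrm{aff}(P)$. Then every member of $N(Z)$ is a finite sum of limit cuts that vanish on $Z$.*

A *cover* is a list of $k$ nonzero affine functions on $\mathbb R^p$ such that at each integer point at least one of them is nonpositive. It *avoids* a set if all its functions are nonnegative on that set. They are then positive on the interior of the set. Let $R_h$ be the projection onto $\mathbb R^p$ of the set of points of $P$ at which $h>0$.

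**Lemma 2** *If $h$ is a limit cut and $R_h\ne\emptyset$, then some cover avoids $R_h$.*

For $m\ge2$, the *staircase functions* on $\mathbb R^{m-1}$ are

$$S_i(x):=x_i+\sum_{l<i}(1-x_l),\qquad i=1,\dots,m,$$

where $x_m:=0$. For $m=2$ they are $x_1$ and $1-x_1$. The following properties are immediate.

**(S1)** At each 0-1 point exactly one $S_i$ vanishes and the others are at least 1. Every index $i$ occurs in this way.

**(S2)** The convex combination of the $S_i$ with weights $2^{-1},2^{-2},\dots,2^{-(m-1)},2^{-(m-1)}$ is constant. The linear parts of the $S_i$ have no common zero other than the origin.

Throughout, $I$ and $J$ are disjoint index sets with at least two elements each. The functions $S_i$, $i\in I$, form a staircase in variables $x'$. The functions $S_j$, $j\in J$, form a staircase in separate variables $x''$. From section 4 on we use a further variable $w$, and put

$$A_0:=w,\qquad A_v:=1-w+S_v\quad(v\in I\cup J).$$

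The variables $w,x',x''$ and $y\in\mathbb R^q$ are always integer variables.

**Lemma 3** *Let $u\in\mathbb Z^q\setminus\{0\}$, and let $\rho_v\ge0$ be rational. Consider either of the following lists, where $i\in I$ and $j\in J$:*

$$S_i+\rho_iu^Ty,\qquad S_j+\rho_j(1-u^Ty);$$

$$A_0,\qquad A_i+\rho_iu^Ty,\qquad A_j+\rho_j(1-u^Ty).$$

*Let $k$ be the length of the list. Then every $k$-admissible family contains a disjunction on each term of which some function of the list is nonpositive.*

## 3 Non-polyhedrality of the $k$-term closure

**Theorem 1** *For every $k\ge4$ there is a rational polytope $P$, with $k$ integer variables and three continuous variables, such that $\mathrm{Cl}(P,\mathcal D)$ is not semialgebraic for any $k$-admissible family $\mathcal D$. In particular, it is not a polyhedron.*

Take $I=\{1,2\}$ and $J=\{3,\dots,k\}$. The integer variables are $x=(x',x'')\in\mathbb R\times\mathbb R^{k-3}$ and $y_1,y_2$. For real parameters $\sigma,\tau$ define

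$$
\begin{aligned}
a_1&:=x'+\sigma y_1+y_2,\\
a_2&:=1-x'+(\sigma+\tau)y_1+(1+\sigma)y_2,\\
a_j&:=S_j(x'')+\sigma(1-y_1)-y_2\qquad(j\in J).
\end{aligned}\tag{1}
$$

Let $a_v^1,a_v^2,a_v^3$ be these functions for $(\sigma,\tau)=(0,0),(1,0),(1,1)$ respectively, and let

$$P:=\{(x,y,z)\in[-3,3]^{k+3}:\ z_l\le a_v^l(x,y)\ \text{ for } v=1,\dots,k,\ l=1,2,3\}.$$

For $k=4$ the constraints read

$$
\begin{aligned}
z_1&\le\min\{x'+y_2,\ \ 1-x'+y_2,\ \ x''-y_2,\ \ 1-x''-y_2\},\\
z_2&\le\min\{x'+y_1+y_2,\ \ 1-x'+y_1+2y_2,\ \ 1+x''-y_1-y_2,\ \ 2-x''-y_1-y_2\},\\
z_3&\le\min\{x'+y_1+y_2,\ \ 1-x'+2y_1+2y_2,\ \ 1+x''-y_1-y_2,\ \ 2-x''-y_1-y_2\}.
\end{aligned}
$$

Call $\theta$ a *weight vector* if it is nonnegative and its entries sum to 1. For a weight vector $\theta\in\mathbb R^3$, put $\sigma=\theta_2+\theta_3$ and $\tau=\theta_3$. Then $a_v=\sum_l\theta_la_v^l$, so $\theta^Tz\le a_v$ on $P$ for every $v$.

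Suppose $(\sigma,\tau)=(1/t,1/t^2)$ for a positive integer $t$. Then (1) is a list as in Lemma 3, with $u=(1,t)$, $\rho_2=\sigma+\tau$ and all other $\rho_v$ equal to $\sigma$. Hence the inequalities

$$t(t-1)z_1+(t-1)z_2+z_3\le0,\qquad t=1,2,\dots\tag{2}$$

are valid for the closure, and so is their limit $z_1\le0$. For $k=4$, the tree behind (2) branches on $y_1+ty_2$ at the root, on $x'$ in one child, and on $x''$ in the other.

We must show that no other $k$-term cuts imply these inequalities. Let $Z$ be the set of points with $(x,y_1)\in\{0,1\}^{k-1}$, $y_2=0$ and $z=0$. Then $Z\subseteq P_I$, and a point of $Z$ remains in $P_I$ when some $z_l$ is lowered by 1. The point with $x=0$, $y=(0,1)$, $z=(-1,-1,-1)$ also lies in $P_I$. It follows that Lemma 1 applies, and that a limit cut vanishing on $Z$ has the form $\theta^Tz+cy_2$ with $\theta\ge0$.

**Lemma 4** *Let $\theta$ be a weight vector with $\sigma>0$. If $\theta^Tz+cy_2$ is a limit cut, then $c=0$ and $(\sigma,\tau)=(1/t,1/t^2)$ for a positive integer $t$.*

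Consider the pairs $(\sigma,\tau)$ of those weight vectors $\theta$ for which $\theta^Tz+cy_2\in N(Z)$ for some $c$. By Lemma 1, Lemma 4 and (2), they form exactly the set

$$\mathrm{conv}\big(\{(0,0)\}\cup\{(1/t,1/t^2):t=1,2,\dots\}\big).$$

The generating points lie on a parabola, so they are precisely the extreme points. If the closure were semialgebraic, the Tarski–Seidenberg theorem [8] would make this set of extreme points semialgebraic. But a semialgebraic set has finitely many connected components, so it cannot be countably infinite. This proves Theorem 1.

## 4 Covers that avoid a long convex set

From now on $k=|I|+|J|+1$ and $x=(w,x',x'')\in\mathbb R^{k-2}$. Let

$$\Pi:=\{x:\ A_v(x)\ge0\ \text{ for } v\in\{0\}\cup I\cup J\}.$$

By (S1) and (S2), $\Pi$ is a polytope that contains all 0-1 points. At $x=0$ only $A_0$ vanishes. For each $(i,j)\in I\times J$, fix a 0-1 point $x^{ij}$ with $w=1$ at which exactly $A_i$ and $A_j$ vanish. A *midpoint of $v$* is the midpoint of two distinct points $x^{ij}$ that both have $v$ as an index. At such a point only $A_v$ vanishes.

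A *frame* is a compact convex set $Q\subseteq\mathbb R^{k-2}\times\mathbb R^q$ with three properties:

- $Q$ has nonempty interior;
- $Q$ contains $\Pi\times\{0\}$;
- each $A_v$, $v\in I\cup J$, is negative somewhere on $Q$.

For a positive integer $M$, let $Q_M:=\{(x,M\eta):(x,\eta)\in Q\}$. A function is *active at $(i,j)$* if it is nonpositive at some point $(x^{ij},y)$ with $\|y\|_\infty\le1$.

**Lemma 5** *Let $Q$ be a frame. For all sufficiently large $M$, every cover that avoids $Q_M$ satisfies one of the following.*

*(a) $|I|=|J|=2$, and exactly one function is active at each pair $(i,j)$.*

*(b) The functions can be labelled $g_v$, $v\in\{0\}\cup I\cup J$, so that no function other than $g_i$ and $g_j$ is active at $(i,j)$. Moreover, there is a vector $u\ne0$ such that $\nabla_yg_i$ is a positive multiple of $u$ for all $i\in I$, and $\nabla_yg_j$ is a negative multiple of $u$ for all $j\in J$.*

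The gradients in (b) are exactly parallel, although $M$ is finite. This nonlinear condition drives the remaining results.

## 5 Intersection cuts from a single basis

Consider a corner relaxation with rational data,

$$P=\Big\{(x,y,s):\ (x,y)=f+\sum_ls_l(p^l-f),\ s\ge0\Big\},\tag{3}$$

in which $(x,y)$ is integer and $s$ is continuous. This is a translated simplicial cone, that is, the relaxation given by one basis. We use $s$ as coordinates on $\mathrm{aff}(P)$.

If $P_I\ne\emptyset$, then $P_I$ is closed under adding a suitable positive multiple of any unit vector to $s$. So Lemma 1 applies, and every closed disjunctive hull has the whole orthant as its recession cone. The hull for a lattice-free polyhedron with $f$ in its interior is therefore described by $s\ge0$ and the intersection cut. Hence $\mathrm{Cl}(P,\mathcal H_k)$ is the part of $P$ that satisfies all intersection cuts from rational lattice-free polyhedra with at most $k$ facets.

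**Theorem 2** *For every $k\ge5$ there is a rational corner relaxation (3), with $k$ integer variables and $2k+5$ rays, such that $\mathrm{Cl}(P,\mathcal D)$ is not a polyhedron for any $k$-admissible family $\mathcal D$.*

Take $|I|=2$, $|J|=k-3$ and $q=2$. By (S2), the set

$$\Delta:=\{(x,\eta)\in\mathbb R^{k-2}\times\mathbb R:\ A_0\ge0,\ \ A_i+\eta\ge0\ (i\in I),\ \ A_j-\eta\ge0\ (j\in J)\}$$

is a full-dimensional simplex. Let $Q$ be the convex hull of the points $(x,0,\eta)$ with $(x,\eta)\in\Delta$ and the point $(0,1,0)$. Starting from a midpoint of $v$, a small change in $\eta$ allows $A_v$ to become negative within $\Delta$. So $Q$ is a frame. Fix $M$ as in Lemma 5, and put

$$\Delta^e:=\{(x,e,M\eta):(x,\eta)\in\Delta\},\qquad e=0,1.$$

Let $i^*$ and $j^*$ be the first indices of $I$ and $J$. We take $x^{i^*j^*}=x^*:=(1,0,\dots,0)$. The apex $f$ has $x=(1,\frac12,\dots,\frac12)$ and $y=0$. The points $p^l$ are

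- the $2k$ vertices of $\Delta^0$ and $\Delta^1$;
- the point $(0,M,0)$;
- the four points $(x^*,\delta,0)$ with $\delta\in\{-\frac14,\frac14,\frac34,\frac54\}$.

Every way of writing an integer point as a convex combination of the $p^l$ gives a point $s\in P_I$. Let $Z$ consist of the following combinations:

- each integer point of $\Delta^e$, written in terms of the vertices of $\Delta^e$, for $e=0,1$;
- the point $(0,M,0)$, written as itself;
- each point $(x^*,e,0)$, written as the midpoint of $(x^*,e\pm\frac14,0)$, for $e=0,1$.

The integer points of $\Delta^e$ affinely span it, because $\Delta$ contains $(x,\eta)=(0,1)$ and all points $(x,0)$ with $x$ a 0-1 vector. So the barycenter of $Z$ is strictly positive. Consequently, every nonzero limit cut that vanishes on $Z$ is a positive multiple of a function $1-\gamma^Ts$ with $\gamma\ge0$.

Write $\gamma[\delta]$ for the coefficient that belongs to $(x^*,\delta,0)$, and put

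$$\alpha:=4\big(1-\gamma[\tfrac14]\big),\qquad\beta:=4\big(1-\gamma[\tfrac34]\big).$$

**Lemma 6** *If $1-\gamma^Ts$ is a limit cut that vanishes on $Z$, then $\alpha\ge0$ and $\beta=\alpha/(1+\alpha)$.*

**Lemma 7** *For every sufficiently large integer $t$, the cone $N(Z)$ contains a cut $1-\gamma^Ts$ with $\alpha=2/(tM)$.*

By Lemmas 1 and 6, the affine map $\gamma\mapsto(\alpha,\beta)$ sends $\{\gamma:1-\gamma^Ts\in N(Z)\}$ into the region $\alpha\ge0$, $\beta\le\alpha/(1+\alpha)$. By Lemmas 6 and 7, the image contains infinitely many points of the curve $\beta=\alpha/(1+\alpha)$. The curve is strictly concave, so these are extreme points of the image. The image is therefore not a polyhedron, and Theorem 2 follows.

## 6 Tangent cones and pure integer sets

The *tangent cone* of a closed convex set at one of its points is the closure of the cone of feasible directions. It is the polar of the normal cone.

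**Theorem 3** *Let $K\subseteq\mathbb R^d$ be a full-dimensional closed convex cone that is semialgebraic over $\mathbb Q$. For every sufficiently large $k$ there are a rational mixed integer polytope $P$, a rational point of $\mathrm{conv}(P_I)$ and a rational linear map $\iota$ with the following property. For every $k$-admissible $\mathcal D$, the tangent cone $T$ of $\mathrm{Cl}(P,\mathcal D)$ at this point satisfies $K=\iota^{-1}(T)$.*

Let $X^1,\dots,X^r$ be nonzero, nonnegative, rational $q\times q$ matrices, where $q\ge2$, and put $X(\theta):=\sum_l\theta_lX^l$. Let $I\cup J=\{1,\dots,k-1\}$ with $|I|,|J|\ge q+1$. Put $m_v:=(1,v,\dots,v^{q-1})^T$ and

$$b_i(\theta):=X(\theta)m_i\quad(i\in I),\qquad b_j(\theta):=-X(\theta)m_j\quad(j\in J).$$

With the abbreviations $\eta=y/M$ and $\zeta=z/M$, let $P$ be the set of all $(x,y,z)$ such that

$$\|\eta\|_\infty\le1,\qquad-1\le\zeta_l\le A_0(x),\qquad\zeta_l\le A_v(x)+b_v(e_l)^T\eta\tag{4}$$

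for $l=1,\dots,r$ and $v\in I\cup J$. Here $e_l$ is a unit vector, and $z$ is continuous. By (S2), $P$ is a polytope.

Let $Z$ consist of the points $(x,0,0)$ with $x$ a 0-1 vector and the points $(0,y,0)$ with $y$ a unit vector. For large $M$ we have $Z\subseteq P_I$. The set $Z$ affinely spans the subspace $z=0$, and its points remain in $P_I$ when some $z_l$ is lowered by 1. So Lemma 1 applies, and every nonzero limit cut vanishing on $Z$ is a positive multiple of $\theta^Tz$ for a weight vector $\theta$.

**Lemma 8** *For sufficiently large $M$, the following holds for all weight vectors $\theta$. If $X(\theta)$ has rank one, then $\theta^Tz\in N(Z)$. If $\theta^Tz$ is a limit cut, then $X(\theta)$ has rank one.*

The tangent cone of the closure at the barycenter of $Z$ is therefore

$$T=\{(x,y,z):\ \theta^Tz\le0\ \text{ for all weight vectors $\theta$ with }\operatorname{rank}X(\theta)=1\}.\tag{5}$$

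For example, let the $X^l$ be the standard basis of the symmetric matrices. Then (5) is, up to lineality and a linear isomorphism, the cone of copositive $q\times q$ matrices. This cone thus occurs whenever $k\ge2q+3$.

The general case uses the standard linearization of quadratic equations by rank-one matrices.

**Lemma 9** *Let $\Sigma\subseteq\mathbb R^d$ be nonempty, compact and semialgebraic over $\mathbb Q$. There are matrices $X^l$ as above and vectors $\xi^l\in\mathbb Q^d$ such that*

$$\Sigma=\Big\{\sum_l\theta_l\xi^l:\ \theta\text{ is a weight vector with }\operatorname{rank}X(\theta)=1\Big\}.$$

If $K=\mathbb R^d$, Theorem 3 holds with $\iota=0$. Otherwise choose a rational interior point $\pi^0$ of $K$. Let $\Sigma$ consist of the vectors $\xi$ in the polar cone of $K$ with $\xi^T\pi^0=-1$. Then $\Sigma$ satisfies the assumptions of Lemma 9, and $K=\{\pi:\pi^T\xi\le0\text{ for all }\xi\in\Sigma\}$. By (5), the map $\iota(\pi):=(0,0,(\pi^T\xi^l)_l)$ proves Theorem 3.

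The same polytopes settle the pure integer case for $k\ge10$.

**Theorem 4** *For every $k\ge10$ there is a rational polytope $P$, with all variables integer, such that $\mathrm{Cl}(P,\mathcal D)$ is not a polyhedron for any $k$-admissible family $\mathcal D$.*

Use (4) with $|I|=4$, $|J|=k-5$ and

$$X^1=\begin{pmatrix}0&0\\0&1\end{pmatrix},\qquad X^2=\begin{pmatrix}0&1\\1&1\end{pmatrix},\qquad X^3=\begin{pmatrix}1&1\\1&1\end{pmatrix},$$

and declare $z$ integer as well. The remarks on $Z$ remain true, but disjunctions may now involve $z$.

**Lemma 10** *For these data, Lemma 8 also holds when $z$ is integer.*

A weight vector gives rank one exactly when $\theta_3=(\theta_2+\theta_3)^2$. So $N(Z)$ is generated by an arc of a parabola, and Theorem 4 follows.

## 7 Conclusion

Split cuts and $t$-branch split cuts are finitely generated on every rational polyhedron. Cuts from general $k$-term disjunctions are not, for any $k\ge4$. A branch-and-bound tree of depth two is enough to produce the failure, provided that its two subtrees may branch differently. For $k\ge5$ the failure occurs even for the intersection cuts of one basis.

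Our constructions do not cover three-term disjunctions, four terms on a single basis, or fewer than ten terms on a pure integer set. They also use at least four integer variables, and we do not know whether three suffice.

## A Proofs

**Proof of Lemma 1:**

Let $\mathcal C$ be the set of limit cuts of norm 1. It is compact and contains a negative constant function. Every member of $\mathcal C$ is negative at a relative interior point $o$ of $\mathrm{conv}(P_I)$. So the compact set $\mathrm{conv}(\mathcal C)$ does not contain 0, and the convex cone generated by $\mathcal C$ is closed.

Suppose $h\in N(Z)$ is not in this cone. Then some linear functional on the space of affine functions is nonpositive on $\mathcal C$ and positive at $h$. It is nonnegative at the constant 1. After adding a small multiple of evaluation at $o$ and scaling, we may assume that it takes the value 1 at the constant 1. It is then evaluation at a point of $\mathrm{aff}(P)$. All cuts are nonpositive at this point, so the point lies in the closure. But $h$ is positive there, a contradiction.

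Thus $h$ is a finite sum of limit cuts. Each is nonpositive on $Z$, and the sum vanishes on $Z$. So each vanishes on $Z$. □

**Proof of Lemma 2:**

Let cuts $h_n$ converge to $h$. For large $n$ the convex set $R_{h_n}$ is nonempty. It is disjoint from each term of a disjunction that gives $h_n$. For each nonempty term, choose an affine function of norm 1 that is nonpositive on the term and nonnegative on $R_{h_n}$. Repeating functions if necessary, we obtain a cover.

Pass to a subsequence along which all $k$ functions converge. The limits have norm 1, and their minimum is nonpositive at each integer point. Every point of $R_h$ lies in $R_{h_n}$ for all large $n$, so the limits are nonnegative on $R_h$. □

**Proof of Lemma 3:**

Branch on $u^Ty\le0\vee u^Ty\ge1$. In the first child, branch on $x'_1\le0\vee x'_1\ge1$. In the node with $x'_1\ge1$, branch likewise on $x'_2$, and so on. This gives $|I|$ leaves, and on leaf $i$ we have $S_i\le0$ and $u^Ty\le0$. Do the same with $x''$ in the second child. For the second list, first branch on $w\le0\vee w\ge1$, and attach the above tree to the node $w\ge1$.

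In both cases we obtain a member of $\mathcal T_k$ with the required property. The half-spaces on which the functions are nonpositive contain the leaves, so they form a member of $\mathcal H_k$. □

**Proof of Lemma 4:**

Let $h=\theta^Tz+cy_2$. Let $C$ be the cube given by $(x,y_1)\in[0,1]^{k-1}$ and $y_2=0$, and put

$$\Phi(x,y):=\sum_l\theta_l\min_va_v^l(x,y)+cy_2.$$

On $C$ each minimum lies in $[0,2]$. Taking $z_l=\min_va_v^l$ shows that every point near $C$ with $\Phi>0$ is in the interior of $R_h$.

*Step 1: the vertices of $C$.* For $i\in I$, let $Z_i$ be the set of vertices with $y_1=0$ and $S_i=0$. For $j\in J$, let $Z_j$ be the set of vertices with $y_1=1$ and $S_j=0$. By (S1), these $k$ classes are nonempty and partition the vertices.

All $a_v^l$ are nonnegative on $C$. For $l=2,3$, the function $a_v^l$ vanishes at a vertex only if the vertex is in $Z_v$. Since $\theta_2+\theta_3>0$, it follows that $\Phi>0$ at the midpoint of any two vertices from different classes.

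Take a cover that avoids $R_h$, by Lemma 2. Its functions are positive at these midpoints, so none is nonpositive at vertices of two different classes. There are $k$ functions and $k$ classes. Hence the functions can be labelled so that $g_v\le0$ on all of $Z_v$.

*Step 2: the cover is determined.* Consider the barycenter of $Z_v$. There $a_v^l=0$ for all $l$. Also $S_{v'}>0$ there for every $v'\ne v$, by (S1), and so $a_{v'}^l>0$ for all $l$. Hence $\Phi=a_v+cy_2$ near the barycenter.

The function $g_v$ is nonpositive at the barycenter and nonnegative at the nearby points with $a_v+cy_2>0$. So $g_v$ is a positive multiple of $a_v+cy_2$. We conclude that

$$\text{no integer point satisfies } a_v+cy_2>0\text{ for all }v.\tag{6}$$

*Step 3: solving for the parameters.* If the linear parts of the $k$ functions in (6) were independent, their common positivity region in $\mathbb R^k$ would contain arbitrarily large balls. So the linear parts have a common zero other than the origin. Its $y_2$-entry is nonzero. Otherwise the functions with $v=1,2$ would force its $x'$- and $y_1$-entries to vanish, and (S2) would do the same for $x''$.

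Write this vector as $(-\xi',-\xi'',-t,1)$, where $t$ is real. With $\bar S_j$ the linear part of $S_j$, we have

$$\xi'+\sigma t=1+c,\qquad-\xi'+(\sigma+\tau)t=1+\sigma+c,\qquad\bar S_j(\xi'')=\sigma t-1+c\quad(j\in J).$$

Averaging the last equations with the weights in (S2) gives $c=1-\sigma t$. The first two equations then give

$$t=\frac{4+\sigma}{4\sigma+\tau},\qquad\xi'=\frac{2(\tau-\sigma^2)}{4\sigma+\tau}.$$

Since $0\le\tau\le\sigma\le1$, we have $|\xi'|\le\frac12$.

Let braces denote fractional parts, taken entrywise. The functions in (6) take the same values at the point $(\{\xi'\},\{\xi''\},\{t\},0)\in C$ as at the integer point $(-\lfloor\xi'\rfloor,-\lfloor\xi''\rfloor,-\lfloor t\rfloor,1)$. At the former point, $a_2\ge1-\{\xi'\}>0$ and $a_j\ge\sigma(1-\{t\})>0$ for $j\in J$. So (6) forces $a_1=\{\xi'\}+\sigma\{t\}\le0$.

Thus $\xi'$ and $t$ are integers. Hence $\xi'=0$, $\tau=\sigma^2$, $t=1/\sigma$ and $c=0$. □

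**Proof of Lemma 5:**

Suppose there are covers violating both (a) and (b) for arbitrarily large $M$. Write their functions in the coordinates $(x,\eta)$, where $\eta=y/M$, as

$$B_s^M(x)+(b_s^M)^T\eta,\qquad s=1,\dots,k.$$

Scale them to take the value 1 at a fixed interior point $o$ of $Q$. The affine functions that are nonnegative on $Q$ and equal to 1 at $o$ form a compact set. So along a subsequence our functions converge to functions $G_s=B_s(x)+b_s^T\eta$ in this set.

Let $U_M\subseteq\mathbb R^k$ be the subspace of all vectors $((b_s^M)^T\eta)_s$ with $\eta\in\mathbb R^q$. Along a further subsequence, the $U_M$ have constant dimension and converge to a subspace $U$ of that dimension. This subspace contains all vectors $(b_s^T\eta)_s$.

Let $x$ be integer. Rounding $M\eta$ to an integer vector shows that $\min_s(B_s^M(x)+\omega_s)\le\max_s\|b_s^M\|_1/M$ for every $\omega\in U_M$. In the limit,

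$$\min_s\,(B_s(x)+\omega_s)\le0\qquad\text{for all }\omega\in U.\tag{7}$$

Now let $x$ be an integer point of $\Pi$. All $B_s$ are nonnegative on $\Pi$. Put $E(x):=\{s:B_s(x)=0\}$, which is nonempty by (7). No $\omega\in U$ is positive on all of $E(x)$, since a small multiple of it would violate (7). By Gordan's theorem there are convex weights $\lambda_s$, $s\in E(x)$, with

$$\sum_{s\in E(x)}\lambda_s\omega_s=0\qquad\text{for all }\omega\in U.\tag{8}$$

So $G:=\sum_s\lambda_sG_s$ equals $\sum_s\lambda_sB_s$. This function is nonnegative on $Q$, and it is nonzero because $G(o)=1$.

Take $x=0$. Each $B_s$ with $s\in E(0)$ is a nonnegative multiple of $A_0$. Since $G\ne0$, one of them is a positive multiple.

Take $x=x^{ij}$. Each $B_s$ with $s\in E(x^{ij})$ is a nonnegative combination of $A_i$ and $A_j$. Both coefficients of $G$ are positive, because $A_i$ and $A_j$ take negative values on $Q$. So one of the following holds:

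- some $B_s$ has both coefficients positive, in which case we call it *mixed* for $(i,j)$;
- positive multiples of both $A_i$ and $A_j$ occur among the $B_s$.

Let $n_1$ be the number of $i\in I$ for which a positive multiple of $A_i$ occurs, and define $n_2$ likewise for $J$. Multiples of different $A_v$ and mixed functions for different pairs have different zeros among the points $0$ and $x^{ij}$. Counting them gives

$$1+n_1+n_2+(|I||J|-n_1n_2)\le k,$$

that is, $(n_1-1)(n_2-1)\ge(|I|-1)(|J|-1)\ge1$. This leaves two cases.

*Case 1. $n_1=n_2=0$ and $|I|=|J|=2$.* The five functions $B_s$ are a multiple of $A_0$ and four mixed functions. So each $E(x^{ij})$ has one element. For large $M$, only functions with index in $E(x^{ij})$ can be active at $(i,j)$, and at least one function is active. Hence (a) holds.

*Case 2. $n_1=|I|$ and $n_2=|J|$.* Label the functions so that $B_v$ is a positive multiple of $A_v$. Then $E(0)=\{0\}$ and $E(x^{ij})=\{i,j\}$, which gives the statement on active functions for large $M$.

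By (8), every $\omega\in U$ satisfies $\omega_0=0$. For each pair $(i,j)$ it also satisfies an equation $\lambda_i\omega_i+\lambda_j\omega_j=0$, and both weights are positive because both coefficients of $G$ are. Hence $\dim U_M=\dim U\le1$, so the vectors $b_v^M$ lie on one line through the origin.

For $v\in I\cup J$ the limit $b_v$ is nonzero, because $G_v\ge0$ on $Q$ while $B_v$ is negative somewhere on $Q$. By (8), $b_i$ and $b_j$ have opposite directions. The same then holds for $b_i^M$ and $b_j^M$ when $M$ is large. Hence (b) holds.

Both cases contradict the choice of the covers. □

**Proof of Lemma 6:**

Let $h=1-\gamma^Ts$. The barycentric coordinates of the integer points of $\Delta^e$ span $\mathbb R^k$. Since $h$ vanishes on $Z$, we get $\gamma_l=1$ for the vertices of $\Delta^0$ and $\Delta^1$. We also get $\gamma_l=1$ for $(0,M,0)$, and

$$\gamma[-\tfrac14]+\gamma[\tfrac14]=\gamma[\tfrac34]+\gamma[\tfrac54]=2.\tag{9}$$

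The apex $f$ lies in the relative interior of $\Delta^0$, and there are rays with both signs of $y_1$. So the rays positively span $\mathbb R^k$, and $f$ is in the interior of $R_h$. Take a cover that avoids $R_h$, and scale its functions $g$ so that $g(f)=1$. Nonnegativity along ray $l$ gives

$$g(p^l)\ge1-\gamma_l.\tag{10}$$

In particular, the cover avoids $\Delta^0$, $\Delta^1$ and $Q_M$. So Lemma 5 applies.

Some function of the cover vanishes at the integer point $(x^*,0,0)\in\Delta^0$. By (9) and (10), any such function has slope $\alpha$ in $y_1$. Likewise, some function vanishes at $(x^*,1,0)$, and any such function has slope $-\beta$ in $y_1$. If one function vanishes at both points, then $\alpha=\beta=0$ and we are done. This includes case (a).

Otherwise (b) holds, $\alpha>0$, and the two functions are $g_{i^*}$ and $g_{j^*}$ in some order. Suppose that $g_{i^*}$ vanishes at $(x^*,0,0)$. By (b), all $g_i$ are strictly increasing in $y_1$ and all $g_j$ are strictly decreasing. So the $g_j$ are positive on $\Delta^0$, and the $g_i$ are positive on $\Delta^1$. It follows that

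$$g_i(x^{ij},0,0)=0\quad\text{and}\quad g_j(x^{ij},1,0)=0\qquad\text{for all }(i,j).$$

Passing to midpoints, $g_{i^*}$ vanishes at a relative interior point of facet $i^*$ of $\Delta^0$. Similarly, $g_{j^*}$ vanishes at a relative interior point of facet $j^*$ of $\Delta^1$. Hence there are $\mu,\nu\ge0$ with

$$g_{i^*}=\mu(A_{i^*}+y_2/M)+\alpha y_1,\qquad g_{j^*}=\nu(A_{j^*}-y_2/M)+\beta(1-y_1).$$

At $f$ we have $A_{i^*}=A_{j^*}=\frac12$, so $\mu=2$ and $\nu=2(1-\beta)$. The $y$-gradients are parallel, so $\alpha\nu=\beta\mu$. This is the equation $\beta=\alpha/(1+\alpha)$.

For the other order, exchange $I$ with $J$ and $y_2$ with $-y_2$ in this argument. □

**Proof of Lemma 7:**

Put $\sigma=1/(tM)$ and

$$a_0=A_0,\qquad a_i=A_i+\sigma y_1+y_2/M,\qquad a_j=A_j+\sigma(1-y_1)-y_2/M.$$

This is the second list of Lemma 3, with $u=(1,t)$ and all $\rho_v=\sigma$. All these functions are positive at $f$. Define

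$$\gamma_l:=1-\min_v\,a_v(p^l)/a_v(f).$$

Then $1-\gamma^Ts\le a_v(x,y)/a_v(f)$ on $P$ for every $v$. By Lemma 3, $1-\gamma^Ts$ is a cut and is nonpositive on the closure. It remains to check that it vanishes on $Z$.

All $a_v$ are nonnegative on $\Delta^0$, on $\Delta^1$ and at $(0,M,0)$. A vertex of a simplex lies on all facets but one. So some $a_i$ vanishes at each vertex of $\Delta^0$, and some $a_j$ vanishes at each vertex of $\Delta^1$. Also $a_0$ vanishes at $(0,M,0)$. Hence $\gamma_l=1$ for these $2k+1$ points.

At $(x^*,\delta,0)$, the ratios $a_v/a_v(f)$ for $v=i^*$ and $v=j^*$ are

$$2\sigma\delta\qquad\text{and}\qquad\frac{2\sigma(1-\delta)}{1+2\sigma}.$$

The other ratios have positive limits as $t\to\infty$. For large $t$, the first expression is therefore the minimum when $\delta=\pm\frac14$, and the second is the minimum when $\delta=\frac34,\frac54$. This gives (9), so the cut vanishes on $Z$. It also gives $\alpha=2\sigma$. □

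**Proof of Lemma 8:**

Suppose $X(\theta)$ has rank one. The vectors $X(\theta)m_v$ are nonnegative and nonzero. So $b_i(\theta)=\rho_iu$ and $b_j(\theta)=-\rho_ju$ for some $u\ne0$ and numbers $\rho_v>0$. Replace $u$ and the $\rho_v$ by close rational approximations, and let $\tilde b_v$ be the resulting vectors.

After clearing denominators, Lemma 3 gives a disjunction in $\mathcal D$ on each term of which $A_0\le0$ or some $A_v+\tilde b_v^T\eta\le0$. On $P$ we have $\theta^T\zeta\le A_0$ and $\theta^T\zeta\le A_v+b_v(\theta)^T\eta$. Hence $\theta^T\zeta\le\max_v\|b_v(\theta)-\tilde b_v\|_1$ on the closure. The right-hand side can be made arbitrarily small, so $\theta^Tz\in N(Z)$.

For the converse, let $Q$ be the set of $(x,\eta)$ that satisfy (4) with $\zeta=0$. It depends neither on $M$ nor on $\theta$. It is compact, has nonempty interior and contains $\Pi\times\{0\}$. For fixed $v$, the vectors $b_v(e_l)$ are nonzero, and they are all nonnegative or all nonpositive. Starting from a midpoint of $v$, a small move of $\eta$ along $\pm(1,\dots,1)$ therefore makes all constraints strict, after which $A_v$ can be made negative. So $Q$ is a frame. Choose $M$ as in Lemma 5.

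Let $h=\theta^Tz$ be a limit cut. It is positive somewhere on $P$, so the closure of $R_h$ contains $Q_M$. A cover that avoids $R_h$ therefore satisfies Lemma 5(b), since $|I|\ge3$. At each point $(x^{ij},0)$, one of $g_i$ and $g_j$ vanishes.

Call $v$ *pinned* if $g_v$ vanishes at two of these points. Let $I'\subseteq I$ and $J'\subseteq J$ be the sets of indices that are not pinned. Each of these indices accounts for at most one pair in $I'\times J'$, so $|I'||J'|\le|I'|+|J'|$. Hence

$$|I'|\le1,\quad\text{or}\quad|J'|\le1,\quad\text{or}\quad|I'|=|J'|=2.\tag{11}$$

In every case at least $q$ indices are pinned.

If $v$ is pinned, then $g_v$ vanishes at $(\bar x,0)$ for a midpoint $\bar x$ of $v$. Near this point, the choice $\zeta_l=A_v+b_v(e_l)^T\eta$ satisfies (4). So $R_h$ contains all nearby points with $A_v+b_v(\theta)^T\eta>0$, and $g_v$ is a positive multiple of $A_v+b_v(\theta)^T\eta$.

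By (b), the vectors $X(\theta)m_v$ for pinned $v$ are parallel. Any $q$ of the vectors $m_v$ form a basis of $\mathbb R^q$. So the nonzero matrix $X(\theta)$ has rank one. □

**Proof of Lemma 9:**

The finiteness theorem [8, Theorem 2.7.2] states that a closed semialgebraic set over a real closed field is a finite union of sets defined by finitely many weak polynomial inequalities. Apply it over the real algebraic numbers, and transfer the description to $\mathbb R$. Replace each coefficient by a new variable, fixed by its minimal polynomial and a closed rational isolating interval. Then $\Sigma$ is a projection of a compact set

$$\bigcup_a\{g_{ab}\ge0\text{ for all }b\},$$

where the $g_{ab}$ are finitely many rational polynomials.

Add variables $s_{ab}$ and $s_0$. Impose the equation $\prod_a\sum_b(g_{ab}-s_{ab}^2)^2=0$, and require the squares of all variables to sum to a sufficiently large fixed integer. The solution set is compact and projects onto $\Sigma$. After adding variables for monomials, we obtain a compact set $W$ that is defined by rational equations of degree at most two and projects onto $\Sigma$.

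By a rational affine change of coordinates, we may assume that $W$ consists of weight vectors in $\mathbb R^q$, with $q\ge2$. Since the coordinates sum to 1, we can write the equations as $u^TH_au=0$ and the projection as a rational linear map $\Lambda$.

Consider the symmetric nonnegative matrices $X$ whose entries sum to 1 and which satisfy $\langle H_a,X\rangle=0$ for all $a$. They form a rational polytope, whose members of rank one are exactly the matrices $uu^T$ with $u\in W$. Let the $X^l$ be its vertices, and put $\xi^l:=\Lambda X^l\mathbf 1$. Since $uu^T\mathbf 1=u$, the lemma follows. □

**Proof of Lemma 10:**

The first assertion of Lemma 8 is proved as before. For the second, let $Q$ be the set of $(x,\eta,\zeta)$ that satisfy (4) and $\zeta\ge0$. This is a frame, with $(y,z)$ in the role of $y$. Choose $M$ as in Lemma 5.

Let $h=\theta^Tz$ be a limit cut. A cover that avoids $R_h$ also avoids $P\cap\{h\ge0\}$, which contains $Q_M$. So (b) holds. Define pinned indices as in the proof of Lemma 8, using the points $(x^{ij},0,0)$. Since $|I|=4$ and $|J|\ge5$, (11) gives three pinned indices that all lie in $I$ or all lie in $J$.

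Let $v$ be one of them. Then $g_v$ vanishes at $(\bar x,0,0)$ for a midpoint $\bar x$ of $v$. Farkas' lemma, applied to the constraints of $P\cap\{h\ge0\}$ that are tight there, gives $\mu\ge0$ and $\nu\ge0$ with

$$g_v=\sum_l\mu_l\big(A_v+b_v(e_l)^T\eta-\zeta_l\big)+\nu\,\theta^T\zeta.$$

We have $\mu\ne0$, since $g_v$ is positive at the points $(x^{ij},0,0)$ with $v\notin\{i,j\}$. Scale $g_v$ so that $\mathbf 1^T\mu=1$. By (b),

$$(b_v(\mu),\ \nu\theta-\mu)=\rho_v(u,c),$$

where $\rho_v\ne0$ and the pair of vectors $(u,c)$ does not depend on $v$.

Summing the entries of the second component gives $\nu=1+\rho_v\mathbf 1^Tc$. Hence $\mu=\theta-\rho_v\bar c$, where $\bar c:=c-(\mathbf 1^Tc)\theta$ has entry sum 0. Since the first entry of $m_v$ is 1, the first component becomes

$$X(\theta)m_v=\rho_vCm_v,\qquad C:=X(\bar c)\pm ue_1^T,$$

with the same sign for all three indices.

Suppose $X(\theta)$ is invertible. Then the $2\times2$ matrix $X(\theta)^{-1}C$ has three pairwise independent eigenvectors $m_v$, with nonzero eigenvalues. So $C$ is a nonzero multiple of $X(\theta)$. But the lower right entry of $X(\theta)$ is 1, while that of $C$ is $\mathbf 1^T\bar c=0$. This contradiction shows that $X(\theta)$ has rank one. □
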